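# When Detection Implies Identification of the Support of a Signal in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the ability to detect a block signal (a positive constant on an unknown set, zero elsewhere) in standard Gaussian noise implies the ability to find it. Kou proved this for intervals and rectangles on a lattice by matching the two boundaries. We give two necessary and sufficient conditions. Both hold at unchanged signal strength, and neither requires a boundary to be known.

(1) For a sequence of families of supports, every detectable set of signals is identifiable if and only if a geometric quantity, the cap entropy, stays bounded. The whole power function of any test whose level tends to zero is then matched by an identification procedure. On lattices of fixed dimension this covers rectangles, thick clusters, and convex bodies whose inradius tends to infinity.

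(2) For a class of sets, detection implies that a point of the support can be found, on every finite design and for every set of block signals, if and only if the class has finite VC dimension.

The procedures come from a minimax argument, and we make no claim about their running time.

## 1 Introduction

Detection decides whether noisy data contain an anomalous region, and identification says where the region is. In disease surveillance or copy number analysis, an alarm is of limited use without a location. Detection boundaries are known for many shapes; see [5, 7] for intervals, [4] for geometric objects and [3] for clusters. Jeng, Cai and Li [9] showed that short intervals can be identified at the detection boundary. Kou [10] extended this to polynomially long intervals and to axis-parallel rectangles, and concluded that the two problems are equally hard for these shapes. For sparse mixtures they are not [6].

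General families have been studied for detection [1, 2] and for exact recovery [11]. The closest general results known to us are the all-or-nothing theorems of Niles-Weed and Zadik [14] and Hou and Liu [8]. These concern uniform priors under sufficient conditions on overlaps, and locate the transition up to a factor $1+o(1)$. Lee et al. [12] determine partial recovery thresholds for dense subgraphs planted in Bernoulli noise.

In this paper, we determine exactly when detection implies identification. We compare the two problems directly, for all tests at once. The answer is governed by the number of distinct supports that can be correlated with a single direction. If this number is small, any test of small level can be accompanied by an estimate that is rarely wrong when the test rejects. If it is large, a linear test detects signals that no procedure can identify.

In addition, we study the weaker goal of naming one point of the support. This is the natural goal for irregular designs and for multiple signals, where part of the support may be invisible. Here the answer is governed by the VC dimension.

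Section 2 gives the characterization for identification, and Section 3 applies it to multi-dimensional shapes. Section 4 gives the characterization for finding a point. Section 5 contains an extension and open questions. All proofs are in the Appendix.

We close this section with notation. We write $|S|$ for cardinality, $\|\cdot\|$ for the Euclidean norm, and $x(A)=\sum_{i\in A}x_i$. Tests and estimators may be randomized. The letters $C,c$ denote positive constants, absolute unless stated otherwise, whose values may change.

## 2 Identification of a general support under Gaussian white noise

On a finite index set we observe
$$Y=\theta+Z,\qquad Z\sim N(0,I).$$
Under the null hypothesis $\theta=0$. Otherwise $\theta=\mu\mathbf 1_S$ is a *block signal*, where $\mu>0$ is unknown and $S$ is an unknown member of a known family $\mathcal F$ of nonempty sets. Put $u_S=\mathbf 1_S/\sqrt{|S|}$. As in [9, 10], we use the distance
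$$D(S,T)=1-\frac{|S\cap T|}{\sqrt{|S||T|}}=\tfrac12\|u_S-u_T\|^2,\qquad D(\emptyset,S)=1,$$
and call $1-D$ the similarity.

**Definition 1.** A sequence $\Theta_n$ of sets of block signals is *detectable* if some tests $\varphi_n$ satisfy
$$E_0\varphi_n\to0,\qquad \inf_{\theta\in\Theta_n}E_\theta\varphi_n\to1.$$
It is *identifiable* if some estimators $\hat S_n$ and some $\delta_n\to0$ satisfy
$$P_0(\hat S_n\ne\emptyset)\to0,\qquad \sup_{\theta\in\Theta_n}P_\theta\big(D(\hat S_n,S)>\delta_n\big)\to0.$$

The amplitudes in $\Theta_n$ may depend on the support in any way. Thus $\Theta_n$ can express any restriction on the location and any trade-off between scales.

**Definition 2.** For a unit vector $v$ and $0<\eta\le1$, the *cap* of height $\eta$ is $\{S\in\mathcal F:\langle u_S,v\rangle\ge\eta\}$. Let $N(v,\eta,\delta)$ be the largest number of its members with pairwise distances $D>\delta$. The *cap entropy* of $\mathcal F$ is
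$$\Gamma(\mathcal F,\delta)=\sup_{v,\eta}\ \eta^2\log N(v,\eta,\delta),$$
where the supremum is over nonempty caps.

The cap entropy measures how much evidence, on the scale $\log(1/\alpha)$, is needed before rejection at level $\alpha$ determines the support.

**Theorem 3.** *Let $0<\delta<1$.*

*(a) Put $\Gamma=\max\{1,\Gamma(\mathcal F,\delta/36)\}$. For every $0<\alpha<1$ and every test $\varphi$ with $E_0\varphi\le\alpha$, there is an estimator $\hat S\in\mathcal F$ such that*
$$E_\theta\big[\varphi(Y)\,\mathbf 1\{D(\hat S,S)>\delta\}\big]\le e^{C\Gamma}\alpha^{c\delta}$$
*for all $\theta=\mu\mathbf 1_S$ with $S\in\mathcal F$ and $\mu>0$.*

*(b) If $\Gamma(\mathcal F,\delta)>g\ge3$, there is a set of block signals with supports in $\mathcal F$ on which a linear test has both errors at most $e^{-g/16}$, while every estimator has $P_\theta(D(\hat S,S)>\delta/4)\ge1/2$ for some $\theta$ in the set.*

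The bound in (a) does not involve the number of observations, the size of the support or the amplitude. This gives the first characterization.

**Theorem 4.** *For any sequence of families $\mathcal F_n$, the following are equivalent.*

*(i) $\sup_n\Gamma(\mathcal F_n,\delta)<\infty$ for every $0<\delta<1$.*

*(ii) Every detectable sequence $\Theta_n$ with supports in $\mathcal F_n$ is identifiable.*

*(iii) For all tests $\varphi_n$ with $E_0\varphi_n\to0$, there are $\delta_n\to0$ and estimators $\hat S_n$, nonempty exactly when $\varphi_n$ rejects, such that*
$$\sup_{S\in\mathcal F_n,\ \mu>0}\big|P_\theta(D(\hat S_n,S)\le\delta_n)-E_\theta\varphi_n\big|\to0 .$$

**Remark 1.** 1) Statement (iii) also applies inside the critical window, where the limiting power is strictly between 0 and 1.

2) The proofs use only that the $u_S$ are unit vectors. Both theorems therefore hold for positive multiples of any finite family of signal profiles.

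## 3 Multi-dimensional signal identification

We now check condition (i) for some shapes in the lattice $\{1,\dots,n\}^d$, with $d$ fixed.

**Proposition 5.** *Each of the following sequences of families satisfies condition (i) of Theorem 4.*

*(a) All axis-parallel rectangles.*

*(b) All sets $K\cap\mathbb Z^d$, where $K\subset[1,n]^d$ is a convex body containing a ball of radius $r_n$, and $r_n\to\infty$ at any rate.*

*(c) For fixed $A$, all sets $S$ with diameter at most $A|S|^{1/d}$ and at most $A|S|^{1-1/d}$ boundary edges in $\mathbb Z^d$ (thick clusters).*

Family (b) allows all orientations and unbounded aspect ratios. Family (c) allows nonconvex shapes.

We compare this with [10] on three points. (1) Intervals with
$$\mu\sqrt{|S|}\ge\sqrt{2\log(en/|S|)}+b_n,\qquad b_n\to\infty,$$
are detectable [5, 7]. Theorem 4 makes them identifiable, without the restriction $|S|\ll n^{1-\kappa}$ of [10]. (2) Every other detection result for the families above transfers in the same way, including all lower-order terms in its boundary. (3) In its own setting, [10] gives an explicit precision and a near-linear-time algorithm. Our results do not replace those.

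## 4 Signal localization for irregular designs and multiple signals

Proposition 5(a) depends on the lattice. Consider the planar design consisting of $o=(0,0)$ and $p_j=(j,N+1-j)$ for $1\le j\le N$. Each pair $\{o,p_j\}$ is cut out by a rectangle. These pairs lie in one cap of height $1/\sqrt2$, so
$$\Gamma(\mathcal F,\delta)\ge\tfrac12\log N\qquad\text{for }\delta<\tfrac12.$$
Unions of two intervals on a line contain the same configuration. In both cases detection does not imply identification. We can still ask for one point of the support.

**Definition 6.** A sequence $\Theta_n$ is *locatable* if there are procedures that return either nothing or one index $\hat\imath_n$, such that
$$P_0(\text{an index is returned})\to0,\qquad \inf_{\theta\in\Theta_n}P_\theta(\hat\imath_n\in S)\to1.$$

Recall that the VC dimension of a class is the largest size of a set all of whose subsets are cut out by the class.

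**Theorem 7.** *(a) For every $V\ge1$ and $\varepsilon>0$ there is $\alpha=\alpha(V,\varepsilon)>0$ with the following property. Let $\mathcal F$ have VC dimension at most $V$, and let $\Theta$ be any set of block signals with supports in $\mathcal F$. If some test has level at most $\alpha$ and power at least $1-\alpha$ on $\Theta$, then some estimator satisfies $P_\theta(\hat\imath\notin S)\le\varepsilon$ for all $\theta\in\Theta$.*

*(b) A class $\mathcal C$ of subsets of a space $\mathcal X$ has finite VC dimension if and only if, for all finite designs $\mathcal X_n\subset\mathcal X$, every detectable sequence of sets of block signals with supports in $\{T\cap\mathcal X_n:T\in\mathcal C\}$ is locatable.*

In fixed dimension and on arbitrary designs, this covers balls, ellipsoids, polytopes with boundedly many facets, and unions of boundedly many such sets.

## 5 Extensions and Discussion

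### 5.1 Signals that are not constant

If we give up a fraction $h$ of the signal energy, the signal may vary arbitrarily over its support, provided it is nonnegative.

**Proposition 8.** *Let $\mathcal F$ have VC dimension at most $V$, where $V\ge1$. Let $h,\alpha\in(0,1)$ and $E_0\varphi\le\alpha$. There is a procedure that, under any $\theta$, returns an index with probability $E_{\sqrt{1-h}\,\theta}\,\varphi$. If $\theta\ge0$ vanishes outside $S\in\mathcal F$, it returns an index outside $S$ with probability at most*
$$C\sqrt{\frac{V}{h\log(1/\alpha)}}.$$

For $K$ intervals with unrelated positive amplitudes we may take $V=2K$. For fixed $h$, it then suffices that $\log(1/\alpha)\gg K$, with no condition on lengths or spacings.

### 5.2 Discussion

Our characterizations concern all sets of signals within a class. When a condition fails, the boundaries may still agree for a particular $\Theta_n$. Two questions remain open. We do not know whether Theorem 7(a) holds for nonconstant signals without the loss $h$. We also do not know when a fast test can be converted into an equally fast identification procedure.

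## Appendix

### A.1 Proofs for Section 2

We begin with three lemmas.

**Lemma 9.** *Consider a Gaussian shift model with finitely many actions and a bounded loss, which may depend on the data. If every finitely supported prior admits a rule with average risk at most $\rho$, then one rule has risk at most $\rho$ at every parameter.*

*Proof.* Randomized rules form a convex weak\*-compact subset of a finite product of $L^\infty$ spaces. The average risk is affine in both the rule and the prior, and weak\*-continuous in the rule. The Kneser–Fan minimax theorem (see [15]) therefore allows the minimum over rules and the supremum over priors to be exchanged. ∎

For a finitely supported prior $\pi$, put
$$L_\theta(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2},\qquad L=\sum_\theta\pi(\theta)L_\theta.$$
Draw $\theta\sim\pi$, observe $Y$, and draw $\theta'$ from the posterior. We write $P,E$ for this joint law. Relative to $P_0$ its density is
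$$\pi(\theta)\pi(\theta')L_\theta L_{\theta'}/L,\tag{1}$$
which is symmetric in $\theta$ and $\theta'$. This is the standard Nishimori identity. The idea of combining it with a second moment restricted to selected overlaps is borrowed from planting arguments such as [13].

**Lemma 10.** *If $E_0\varphi\le\alpha$, then for every set $\mathcal E$ of pairs,*
$$E\big[\varphi(Y)\mathbf 1_{\mathcal E}(\theta,\theta')\big]\le\sqrt{\alpha\,W(\mathcal E)},\qquad W(\mathcal E):=\sum_{\mathcal E}\pi(\theta)\pi(\theta')e^{\langle\theta,\theta'\rangle}.$$

*Proof.* Let $G=\sum_{\mathcal E}\pi(\theta)\pi(\theta')L_\theta L_{\theta'}$. Then $G\le L^2$ and $E_0G=W(\mathcal E)$. By (1), the left side is $E_0[\varphi G/L]\le E_0[\varphi\sqrt G]$. Apply Cauchy–Schwarz. ∎

In the rest of A.1, $b=1/100$. The next lemma adapts the Kővári–Sós–Turán counting argument.

**Lemma 11.** *Let $K\ge1$, and let $\ell$ exceed a sufficiently large absolute constant. Let $\xi,\xi'$ be independent random vectors with $\|\xi'\|\le\ell$. Suppose each satisfies $P(\langle\,\cdot\,,v\rangle>K)\le e^{-b\ell^2/4}$ for every unit vector $v$. Then*
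$$E\big[e^{\langle\xi,\xi'\rangle};\ \langle\xi,\xi'\rangle\le K\ell\big]\le e^{CK^2}.$$

*Proof.* Fix $4K^2<t\le K\ell$ and put $s=\lceil4K^2\ell^2/t^2\rceil$. Then $s\le5K^2\ell^2/t^2\le\ell^2$. Let $\xi_1,\dots,\xi_s$ be independent copies of $\xi'$, with partial sums $\Sigma_k$. Outside an event of probability $se^{-b\ell^2/4}\le e^{-b\ell^2/8}$, we have
$$\langle\xi_k,\Sigma_{k-1}\rangle\le K\|\Sigma_{k-1}\|\quad(2\le k\le s),\qquad \langle\xi,\Sigma_s\rangle\le K\|\Sigma_s\|.$$
Then $R=\max_k\|\Sigma_k\|$ satisfies $R^2\le2sKR+s\ell^2$, so $R\le2sK+\sqrt s\,\ell$. Hence
$$\langle\xi,\Sigma_s\rangle\le2sK^2+K\sqrt s\,\ell<st.$$
Conditioning on $\xi$ and using Jensen's inequality,
$$P(\langle\xi,\xi'\rangle\ge t)^s\le P(\langle\xi,\xi_k\rangle\ge t\text{ for all }k)\le e^{-b\ell^2/8}.$$
Thus $P(\langle\xi,\xi'\rangle\ge t)\le e^{-bt^2/(40K^2)}$. The expectation is at most
$$e^{4K^2}+\int_0^\infty e^{t-bt^2/(40K^2)}\,dt\le e^{CK^2}.\qquad∎$$

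**Proof of Theorem 3(a).** Put $\lambda_0^2=\frac12\log(1/\alpha)$. We may assume that $\lambda_0^2\ge C_0\Gamma$ for a large absolute constant $C_0$, since otherwise the claimed bound exceeds 1. If $\|\theta\|\le\lambda_0$, Cauchy–Schwarz gives
$$E_\theta\varphi\le(\alpha e^{\|\theta\|^2})^{1/2}\le\alpha^{1/4}.$$
By Lemma 9 it therefore suffices to treat a finitely supported prior $\pi$ on signals of norm greater than $\lambda_0$. We estimate $S$ by the support of the posterior draw $\theta'$.

Write $u,u'$ for the directions of $\theta,\theta'$, and put $r=\sqrt{2\delta}/6$. An error means that $\|u-u'\|>6r$.

Choose a maximal subset of $\{u_S:S\in\mathcal F\}$ with mutual distances greater than $r$. Call its elements *centres*, and assign to each direction a centre within distance $r$. We claim that
$$\text{the members of a cap of height }\eta\text{ have at most }e^{5\Gamma/\eta^2}\text{ distinct centres.}\tag{2}$$
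Indeed, $r^2/2=\delta/36$, so the cap is covered by at most $e^{\Gamma/\eta^2}$ balls of radius $r$ around unit vectors. The centres within $2r$ of a unit vector lie in a cap of height $1/2$, so there are at most $e^{4\Gamma}$ of them.

*Step 1: errors with $\langle u,u'\rangle\ge b/4$.* Let $a,a'$ be the centres of $u,u'$. Then $\|a-a'\|>4r$, so
$$\frac{\langle u,a-a'\rangle}{\|a-a'\|}\ge\frac{\|a-a'\|}2-r>r.$$
For fixed $\theta$ and $a'$, it follows that $P_\theta(\langle Y,a-a'\rangle\le0)\le e^{-\lambda_0^2r^2/2}$. At least one of $\langle Y,a-a'\rangle$ and $\langle Y,a'-a\rangle$ is nonpositive. By symmetry, (2) and a union bound over $a'$, these errors have probability at most
$$2\exp(80\Gamma/b^2-\lambda_0^2\delta/36).\tag{3}$$

*Step 2: heavy signals.* The *scale* of $\theta$ is the power of two $\ell$ with $\ell/2<\|\theta\|\le\ell$. A *cell* consists of the signals with a given centre and scale. Call a cell and its members *heavy* if its prior mass is at least $e^{-b\ell^2}$, and *light* otherwise.

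Let $A_\ell$ be the event that $\langle Y,a\rangle\ge\ell/4$ for the centre $a$ of some heavy cell of scale $\ell$. There are at most $e^{b\ell^2}$ such cells, so $P_0(A_\ell)\le e^{b\ell^2-\ell^2/32}\le e^{-2b\ell^2}$. Since $Y$ has density $L$,
$$P(A_\ell,\ L<e^{b\ell^2})\le e^{-b\ell^2}.$$
A heavy signal of scale $\ell$ has inner product at least $35\ell/72$ with its centre, so $P_\theta(A_\ell^c)\le e^{-b\ell^2}$. Now let $\ell$ denote the scale of the random signal $\theta$. Summing over scales gives
$$P(\theta\text{ heavy},\ L<e^{b\ell^2})\le Ce^{-b\lambda_0^2}.$$
Also, by (1) and $E_0L_\theta L_{\theta'}=e^{\langle\theta,\theta'\rangle}$,
$$P\big(L\ge e^{b\ell^2},\ \langle\theta,\theta'\rangle\le b\ell^2/2\big)\le e^{-b\lambda_0^2/2}.$$
Consequently
$$P\big(\theta\text{ heavy},\ \langle\theta,\theta'\rangle\le b\ell^2/2\big)\le Ce^{-b\lambda_0^2/2}.\tag{4}$$
The same holds with $\theta$ and $\theta'$ exchanged.

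*Step 3: the remaining errors.* Let $\mathcal E$ be the set of erroneous pairs not covered by Steps 1 and 2. We show that $W(\mathcal E)\le e^{C\Gamma}$.

Put $K=\sqrt{10\Gamma/b}$. For $C_0$ large, $K\le b\lambda_0/8$. By (2) with $\eta=K/\ell$, every unit vector $v$ satisfies
$$\pi(\theta\text{ light of scale }\ell,\ \langle\theta,v\rangle>K)\le e^{5\Gamma\ell^2/K^2-b\ell^2}=e^{-b\ell^2/2}.\tag{5}$$

At the cost of a factor 2, consider only pairs in $\mathcal E$ whose scales satisfy $\ell'\le\ell$. Put $x=\langle\theta,\theta'\rangle$. Since Step 1 does not apply, $x\le b\ell^2/4$. Since Step 2 does not apply, $\theta$ is light, and one of the following two cases holds.

In the first case $x>K\ell'$. Then $\langle\theta,u'\rangle>K$. Applying (5) for each fixed $\theta'$, these pairs contribute at most $\sum_\ell e^{b\ell^2/4-b\ell^2/2}\le C$ to $W$.

In the second case $x\le K\ell'$ and $\theta'$ is also light. Let $w_\ell$ be the prior mass of the light signals of scale $\ell$. The pairs with $w_\ell<e^{-b\ell^2/4}$ or $w_{\ell'}<e^{-b\ell'^2/4}$ contribute at most $2\sum_\ell e^{K\ell-b\ell^2/4}\le C$. For any other pair of scales, (5) shows that the two conditional priors satisfy Lemma 11 with parameter $\ell'$. That pair of scales contributes at most $w_\ell w_{\ell'}e^{CK^2}$, and these terms sum to at most $e^{CK^2}$.

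Thus $W(\mathcal E)\le e^{C\Gamma}$, and Lemma 10 gives $E[\varphi\mathbf 1_{\mathcal E}]\le e^{C\Gamma}\sqrt\alpha$. Adding (3) and twice (4) completes the proof. ∎

**Proof of Theorem 3(b).** Choose a cap containing $N$ members with pairwise distances $D>\delta$, where $\eta^2\log N>g$. Use the signals $\lambda u_S$ on these members, with $\lambda^2=\frac12\log N$. Each has $\langle\theta,v\rangle\ge\sqrt{g/2}$. The test that rejects when $\langle Y,v\rangle\ge\sqrt{g/8}$ therefore has both errors at most $e^{-g/16}$.

By the Euclidean triangle inequality, an estimate has $D\le\delta/4$ from at most one member. By Fano's inequality, the average probability of success is at most $(\lambda^2/2+\log2)/\log N\le1/2$. ∎

**Proof of Theorem 4.** Assume (i). Return the estimator of Theorem 3(a) when $\varphi_n$ rejects, and $\emptyset$ otherwise. For each fixed $\delta$ the bound tends to zero. It therefore also does so along some $\delta_n\to0$, which proves (iii). Clearly (iii) implies (ii).

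If (i) fails, then $\Gamma(\mathcal F_n,\delta)\to\infty$ along a subsequence, for some $\delta$. Take $\Theta_n$ from Theorem 3(b) on that subsequence, with $g\to\infty$. For the other $n$, take a single signal of amplitude $n$. This sequence is detectable but not identifiable. ∎

### A.2 Proofs for Section 3

**Lemma 12.** *Suppose that, for all $S_0\in\mathcal F$ and $0<\eta\le1$, the members with similarity at least $\eta$ to $S_0$ can be split into at most $A_1\eta^{-A_2}$ groups of $D$-diameter at most $\delta$. Then $\Gamma(\mathcal F,\delta)\le C(A_1,A_2)$.*

*Proof.* In a cap of height $\eta$, take a maximal collection $S_1,\dots,S_m$ with pairwise similarities below $\eta^2/2$. Then
$$m^2\eta^2\le\Big\|\sum_ju_{S_j}\Big\|^2\le m+m^2\eta^2/2,$$
so $m\le2/\eta^2$. Every member of the cap has similarity at least $\eta^2/2$ to some $S_j$. Hence $N(v,\eta,\delta)\le A_1(2/\eta^2)^{A_2+1}$, and $\eta^2\log N$ is bounded. ∎

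**Proof of Proposition 5.** We verify the hypothesis of Lemma 12. Constants may depend on $d$, $A$ and $\delta$. We use two elementary facts: $D(S,T)\le|S\triangle T|/\max(|S|,|T|)$, and similarity at least $\eta$ forces $\eta^2\le|S|/|S_0|\le\eta^{-2}$.

(a) The similarity of two rectangles is the product of the similarities of their sides. If a side of $S_0$ has length $m$, the corresponding side of $S$ meets it and has length in $[\eta^2m,\eta^{-2}m]$. Group these sides by rounding both endpoints down to multiples of $\delta\eta^2m/(2d)$. Sides in one group have $D\le\delta/d$. This gives at most $C\eta^{-8d}$ groups of rectangles, each of diameter at most $\delta$.

(b) Let $Q=[-\frac12,\frac12]^d$, $K^+=K+Q$ and $t=\sqrt d/(2r_n)$. With dilations taken about the centre of the inscribed ball,
$$(1-t)K\subset S+Q\subset K^+\subset(1+t)K.$$
So $S+Q$ fills all but a uniformly vanishing fraction of $K^+$. Also $\operatorname{vol}(K^+\cap K_0^+)\ge|S\cap S_0|$. For $n$ large in terms of $\delta$, it is therefore enough to group convex bodies, with volume in place of cardinality, so that relative symmetric differences within a group are at most $\delta/4$.

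This problem is affine invariant. By John's theorem we may assume that $B\subset K_0\subset dB$, where $B$ is the unit ball. Let $K$ have similarity at least $\eta$ to $K_0$. Then $\operatorname{vol}K\le C\eta^{-2}$ and $\operatorname{vol}(K\cap K_0)\ge c\eta^2$. The convex set $K\cap K_0$ has bounded diameter, so it contains a ball of radius $c\eta^2$. Comparing $\operatorname{vol}K$ with the volume of a cone over this ball gives $K\subset C\eta^{-2d}B$.

By John's theorem again, $a+MB\subset K\subset a+dMB$ for a vector $a$ and a matrix $M$. The preceding bounds give $\|a\|,\|M\|,\|M^{-1}\|\le C\eta^{-2d}$. Round the entries of $a$ and $M$ to multiples of $c\eta^{2d}$. This leaves at most $C\eta^{-C}$ affine maps, and the preimage of $K$ under its rounded map lies between $B/2$ and $2dB$. By Blaschke's selection theorem, the convex bodies between these two balls split into finitely many groups of the required diameter.

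(c) Let $m$ be a power of two within a factor 2 of $|S|^{1/d}$. There are $O(\log(2/\eta))$ choices of $m$. Cut $\mathbb Z^d$ into cubes of side $s=\max(1,\lfloor cm\rfloor)$, and replace $S$ by the union of the cubes in which it has a majority.

If $s=1$, nothing changes. Otherwise, the discrete $L^1$ Poincaré inequality on each cube bounds the number of changed points by $C_ds$ times the number of boundary edges. For small $c$ this is at most $\delta|S|/2$. Group the sets by $m$ and by their replacement.

The replacement lies within a bounded number of cubes of some cube that meets $S_0$, and at most $C\eta^{-2}$ cubes meet $S_0$. So there are at most $C\eta^{-3}$ groups. ∎

### A.3 Proofs for Sections 4 and 5

We use Dudley's covering bound [16, Theorem 8.3.18]. The indicators of a family of VC dimension at most $V$ can be covered by $(2/t)^{CV}$ balls of radius $t\in(0,1)$ in $L^2$ of any probability measure.

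**Lemma 13.** *Let $\mathcal G$ have VC dimension at most $V$, where $V\ge1$.*

*(a) For every unit vector $w$, $\;E\max_{T\in\mathcal G}\big|\sum_{i\in T}w_iZ_i\big|\le C\sqrt V$.*

*(b) Fix a set $A$ and $0<\beta<1$. With probability at least $1-\beta$, every nonempty $B=A\cap T$ with $T\in\mathcal G$ satisfies*
$$\frac{Z(B)^2}{|B|}\le CV\log\frac{2|A|}{\beta|B|}.$$

*Proof.* Part (a) follows from the covering bound and Dudley's entropy integral. For (b), consider the sets with $2^{-k-1}<|B|/|A|\le2^{-k}$. The same integral gives $E\max|Z(B)|\le C\sqrt{V(k+1)2^{-k}|A|}$. Apply Gaussian concentration with failure probability $\beta2^{-k-1}$, and sum over $k\ge0$. ∎

The next two lemmas turn pairwise overlap into a direction, and a direction into a point.

**Lemma 14.** *Let $\nu$ be a finitely supported measure on nonnegative vectors, let $M>0$, and put $q=\nu^{\otimes2}(\langle\xi,\xi'\rangle<M)$. Some nonnegative unit vector $w$ satisfies*
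$$\nu\big(\langle\xi,w\rangle<\sqrt{M/2}\big)\le\sqrt{2q}.$$

*Proof.* The claim is trivial if the total mass is at most $\sqrt{2q}$. Otherwise take $\tau>\sqrt{2q}$ not exceeding the total mass. Consider the compact convex set
$$\mathcal K=\Big\{\tau^{-1}\textstyle\int\xi f\,d\nu:\ 0\le f\le1,\ \int f\,d\nu=\tau\Big\}.$$
All inner products are nonnegative, so each point of $\mathcal K$ has squared norm at least $M(\tau^2-q)/\tau^2\ge M/2$. Let $w$ be the direction of the point of least norm. Then $\langle\,\cdot\,,w\rangle\ge\sqrt{M/2}$ on $\mathcal K$. Hence the exceptional set in the statement has mass less than $\tau$. There are only finitely many possible exceptional sets, so we may let $\tau\downarrow\sqrt{2q}$. ∎

For the same reason, $w$ can be chosen from a finite list depending only on $M$ and the support of $\nu$. It can thus be chosen measurably when $\nu$ is a posterior.

**Lemma 15.** *Let $\mathcal F$ have VC dimension at most $V$, and let $w$ be a nonnegative unit vector. There is an estimator such that $P_\theta(\hat\imath\notin S)\le C\sqrt V/\langle\theta,w\rangle$ whenever $\theta\ge0$ vanishes outside $S\in\mathcal F$.*

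*Proof.* Put $\sigma_i=w_i\theta_i$, $X_i=w_iY_i$ and $z=\langle\theta,w\rangle$. Let $\|x\|_*$ be the maximum of $|x(A)|$, where $A$ ranges over the whole index set and the complements of members of $\mathcal F$. By Lemma 13(a), $R=\|X-\sigma\|_*$ has mean at most $C\sqrt V$.

Choose $\hat\sigma\ge0$ minimizing $\|X-\hat\sigma\|_*$. Draw $\hat\imath$ with probabilities proportional to $\hat\sigma$, or arbitrarily if $\hat\sigma=0$. Since $\|\hat\sigma-\sigma\|_*\le2R$, we have $\hat\sigma(S^c)\le2R$, and $\hat\sigma$ has total mass at least $z-2R$. If $R\le z/4$, the conditional probability of error is at most $4R/z$. This bound is trivially true otherwise. ∎

We split the data as follows. Given weights $h_i\in[0,1]$ and an independent standard Gaussian vector $\zeta$, set
$$Y'_i=\sqrt{1-h_i}\,Y_i+\sqrt{h_i}\,\zeta_i,\qquad Y''_i=\sqrt{h_i}\,Y_i-\sqrt{1-h_i}\,\zeta_i.\tag{6}$$
Under $P_\theta$ these vectors are independent Gaussians with identity covariance. Their means are $\sqrt{1-h}\,\theta$ and $\sqrt h\,\theta$, with products taken coordinatewise.

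**Proof of Proposition 8.** Use (6) with $h_i=h$, and return an index exactly when $\varphi$ rejects on $Y'$. By Lemma 9, it suffices to treat a finitely supported prior on pairs $(\theta,S)$.

Put $M=\frac12\log(1/\alpha)$. Let $q(Y')$ be the probability that two independent posterior draws of the mean of $Y'$, given $Y'$, have inner product below $M$. Lemma 10 gives $E[\varphi q]\le\alpha^{1/4}$. Lemma 14 then gives $w=w(Y')$ with
$$E\big[\varphi(Y');\ \langle\theta,w\rangle<\sqrt{M/2}\big]\le E[\varphi\sqrt{2q}]\le\sqrt2\,\alpha^{1/8}.$$
Apply Lemma 15 to $Y''$ with this $w$. The total error is at most $\sqrt2\,\alpha^{1/8}+C\sqrt{V/(hM)}$, which has the stated form. ∎

**Proof of Theorem 7(a).** Let $0<\varepsilon<1$. It suffices to obtain error $C\sqrt\varepsilon$. By Lemma 9, fix a finitely supported prior $\pi$ on $\Theta$. The constants $\alpha_0,z,K,\kappa,M,x_0,\alpha$ are chosen in this order and depend only on $V$ and $\varepsilon$.

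We first remove the signals that can be located with strength to spare. For the others, we find weights in (6) that barely change the law of the data but leave enough signal in $Y''$.

*Step 1: removing easy signals.* Choose $\alpha_0$ so that the bound in Proposition 8, with $h=1/2$ and level $\alpha_0$, is at most $\varepsilon$. Let $v$ minimize the hinge-loss objective
$$\tfrac12\|v\|^2+\sum_\theta\pi(\theta)\big(z^2-\langle\theta,v\rangle\big)_+.$$
The optimality condition is $v=\sum_\theta\pi(\theta)f(\theta)\theta$. Here $0\le f\le1$, with $f=1$ if $\langle\theta,v\rangle<z^2$ and $f=0$ if $\langle\theta,v\rangle>z^2$. Hence $v$ is nonnegative and nonzero, and
$$\|v\|\le z,\qquad\sum_{\theta:\langle\theta,v\rangle<z^2}\pi(\theta)\theta\le v\quad\text{coordinatewise}.\tag{7}$$

For $\theta=\mu\mathbf 1_S$ and integers $k\ge1$, put $S_k=\{i\in S:v_i\ge\mu2^{-k}\}$. Call $\theta$ *regular* if
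$$\langle\theta,v\rangle<z^2\qquad\text{and}\qquad\mu^2|S_k|\le Kk\ \text{ for all }k\ge1.$$

For $t\in2^{\mathbb Z}$, let $A_t=\{i:v_i\ge t\}$. Define an auxiliary test that rejects if $\langle Y,v\rangle\ge z\|v\|/4$, or if some nonempty $B=A_t\cap T$ with $T\in\mathcal F$ has
$$\frac{Y(B)^2}{|B|}>CV\log\frac{8z^2}{\alpha_0t^2|B|}.\tag{8}$$
We have $\sum_tt^2|A_t|\le\frac43z^2$. Lemma 13(b), with $\beta=\alpha_0t^2|A_t|/(4z^2)$, therefore bounds the null probability of (8) by $\alpha_0/3$. For large $z$, the test has level at most $\alpha_0$. It also has power at least $1-\varepsilon$ at $\theta/\sqrt2$ whenever $\langle\theta,v\rangle\ge z^2$.

Suppose instead that $\mu^2|S_k|>Kk$ for some $k$, where $K\ge1$. Take $t\in(\mu2^{-k-1},\mu2^{-k}]$ and $B=A_t\cap S\supset S_k$. Then $t^2|B|\ge4^{-k-1}$, so the right side of (8) is at most $K_1k$, with $K_1=K_1(V,z,\alpha_0)$. Under $\theta/\sqrt2$, the mean of $Y(B)/\sqrt{|B|}$ is at least $\sqrt{Kk/2}$. For large $K$ the power is again at least $1-\varepsilon$.

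Proposition 8 now gives an *auxiliary procedure* with two properties. For every signal, it returns a wrong index with probability at most $\varepsilon$. For every irregular signal, it returns a correct index with probability at least $1-2\varepsilon$.

If the regular signals have prior mass at most $\varepsilon$, we are done. Otherwise let $\pi'$ be $\pi$ conditioned on regularity. By (7), its mean is at most $v/\varepsilon$ coordinatewise. From now on, $(\theta,\theta',Y)$ has the law (1) for $\pi'$, and we write $\theta'=\mu'\mathbf 1_{S'}$.

*Step 2: where two posterior draws overlap.* Put $x=\langle\theta,\theta'\rangle$ and $k=\lceil4x\rceil$. For $x_0\ge4$, call the pair *good* if
$$x>x_0,\qquad\langle\mu\mathbf 1_{S\setminus S_k},\theta'\rangle\le1,\qquad\langle\mu'\mathbf 1_{S'\setminus S'_k},\theta\rangle\le1.$$
For a fixed regular $\theta$ and any fixed integer $k\ge1$,
$$\sum_{\theta'}\pi'(\theta')\langle\mu\mathbf 1_{S\setminus S_k},\theta'\rangle\le\frac1\varepsilon\sum_{j>k}2^{1-j}\mu^2|S_j|\le\frac{CK}\varepsilon e^{-k/2}.$$
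Markov's inequality and $e^x\le e^{k/4}$ give
$$W(\text{not good})\le e^{x_0}+\frac{CK}\varepsilon\sum_{k\ge1}e^{-k/4}.$$
The test in the hypothesis rejects with probability at least $1-\alpha$. By Lemma 10, for $\alpha$ small enough,
$$P(\text{not good})\le\alpha+\sqrt{\alpha W(\text{not good})}\le\varepsilon.\tag{9}$$
For a good pair, $B=S_k\cap S'_k$ satisfies
$$\mu\mu'|B|\ge x-2\ge x/2,\qquad k\le5x.\tag{10}$$

*Step 3: the amplitude is nearly determined.* The sets $T\cap\{i:v_i\ge t\}$, with $T\in\mathcal F$ and $t>0$, have VC dimension at most $CV$ by Sauer's lemma. Apply Lemma 13(b) to this family and the noise $Y-\theta$, with $A=S_j$ and $\beta=\varepsilon/(2j^2)$, for all $j\ge1$. By symmetry, do the same for $Y-\theta'$ and $S'_j$. All these bounds hold with probability at least $1-2\varepsilon$.

Suppose they hold, the pair is good, and $R=\mu/\mu'\ge2$. By regularity and (10), both $|S_k|/|B|$ and $|S'_k|/|B|$ are at most $10KR$. Since
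$$(Y-\theta')(B)-(Y-\theta)(B)=(\mu-\mu')|B|,$$
we obtain
$$Rx/8\le(\mu-\mu')^2|B|\le CV\log(CKRx^2/\varepsilon).$$
For large $x_0$, this is false for all $R\ge2$ and $x>x_0$. The case $\mu'/\mu\ge2$ is symmetric. Hence $P(|\log_2(\mu/\mu')|\ge1)\le3\varepsilon$.

Put $J=\lceil1/\varepsilon\rceil$, and partition the amplitudes into *bands* of the form $(\mu_0,2^J\mu_0]$. Averaging over shifts of this partition on the logarithmic scale, we can choose one for which $\mu$ and $\mu'$ lie in different bands with probability at most $4\varepsilon$.

Let $\hat I(Y)$ be the band of largest posterior mass. If $m_I$ are the posterior masses of the bands, then $1-\max_Im_I\le1-\sum_Im_I^2$. Therefore
$$P(\mu\notin\hat I(Y))\le4\varepsilon.\tag{11}$$

*Step 4: a nearly free second sample.* For the band $(\mu_0,2^J\mu_0]$, let $k_i$ be the least integer $j\ge1$ with $v_i\ge\mu_02^{-j}$. Put $h_i=\kappa k_i^{-3/4}$, with $h_i=0$ if $v_i=0$. For a regular signal in this band and every $j\ge1$,
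$$S_j\subset\{i\in S:k_i\le j\}\subset S_{j+J}.$$
Grouping the $k_i$ dyadically, we can choose $\kappa\in(0,1)$ so that
$$\|\theta-\sqrt{1-h}\,\theta\|^2\le\sum_i\theta_i^2h_i^2\le\kappa^2K\sum_{j\ge0}2^{-3j/2}(2^{j+1}+J)\le\varepsilon^2.\tag{12}$$

Choose $M$ so that the bound in Lemma 15 is at most $\varepsilon$ when its denominator is at least $\sqrt{M/2}$. By (10), for large $x_0$, every good pair in the band has
$$\langle\sqrt h\,\theta,\sqrt h\,\theta'\rangle\ge\kappa(5x)^{-3/4}\,x/2\ge M.$$

Apply Lemma 14 to the vectors $\sqrt h\,\theta$, under the posterior restricted to $\hat I(Y)$ and with that band's weights. Call the resulting direction $w(Y)$. By (9), (11) and Jensen's inequality,
$$P\big(\langle\sqrt h\,\theta,w(Y)\rangle<\sqrt{M/2}\big)\le4\varepsilon+\sqrt{2\varepsilon},\tag{13}$$
where $h$ now denotes the weights of the true band.

For each band $I$, split $Y$ by (6) with the weights of $I$. Apply Lemma 15 to $Y''$ with the direction $w(Y')$, and call the result $\hat\imath_I$. For the true band, (12) shows that the law of $Y'$ given $\theta$ is within $\varepsilon$ of $P_\theta$ in total variation. So (13) holds for $w(Y')$ with an additional error $\varepsilon$. Given $\theta$, the vector $Y''$ is independent of $Y'$. The index for the true band is therefore wrong with probability at most $6\varepsilon+\sqrt{2\varepsilon}$. By (11), $\hat\imath_{\hat I(Y)}$ is wrong with probability at most $10\varepsilon+\sqrt{2\varepsilon}$.

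Finally, run the auxiliary procedure, and use $\hat\imath_{\hat I(Y)}$ if it returns nothing. The average error under $\pi$ is at most $C\sqrt\varepsilon$. ∎

**Proof of Theorem 7(b).** If the VC dimension is finite, apply (a) with $\varepsilon\to0$ slowly, and return the index only when the test rejects.

Otherwise let $\mathcal X_n$ be a set of $n$ points all of whose subsets are cut out by $\mathcal C$. For large $n$, put
$$p=\frac1{\log n},\qquad\mu=\frac1{\sqrt{\log n}},\qquad\Theta_n=\{\mu\mathbf 1_S:|S|\ge pn/2\}.$$
The statistic $n^{-1/2}\sum_iY_i$ has mean at least $\mu p\sqrt n/2\to\infty$, so $\Theta_n$ is detectable.

Now include each point in $S$ independently with probability $p$. This prior gives $\Theta_n$ mass tending to 1. With probability tending to 1, $\max_iY_i\le\mu+2\sqrt{\log n}$. On that event, every index has posterior odds at most $e^3p/(1-p)\to0$ of belonging to $S$. Every procedure thus has average success probability tending to zero, and $\Theta_n$ is not locatable. ∎
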